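# Ordinary Feedback Controls with a Prescribed Invariant Measure for a Diffusion Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the invariant measure of a relaxed stationary control is exactly that of an ordinary stationary feedback, if the set of control velocities is not convex. The model is a nondegenerate diffusion in $R^r$, $r\ge2$, with a bounded continuous control term in the drift and a uniform Liapunov condition. For smooth coefficients and a fixed velocity set $B$, every $C^1$ invariant density can be so realized if and only if $B$ contains the boundary of its convex hull. The condition does not suffice for locally Lipschitz densities. For arbitrary velocity sets, a continuous relaxed control can be replaced by an ordinary one with the same invariant measure and the same finitely many average costs, provided that it randomizes over an analytic field of directions of rank at least two.

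## 1. Introduction

This paper is about the invariant measures that ordinary feedback controls can produce. In his treatment of the average cost problem, Kushner [1] assumes that the velocity and cost sets are convex (his condition (A3)). Then weak limits of ordinary controls are ordinary, and so limits of their invariant measures are attained. Without convexity the limits belong to relaxed controls. We ask whether some *other* ordinary feedback has exactly the same invariant measure.

The main results are Theorems 3.1 (continuous relaxed controls), 4.1 (measurable relaxed controls with a regular invariant measure) and 5.1 (a necessary and sufficient condition on the velocity set).

The model is

$$dx(t)=[f(x(t))+b^v(x(t))]\,dt+\sigma(x(t))\,dW(t),\tag{1.1}$$

and the following conditions hold throughout.

**(C1)** $\sigma$ is bounded and locally Lipschitz on $R^r$, and $a=\sigma\sigma'/2$ is uniformly positive definite.

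**(C2)** $\mathscr U\subset R^d$ is compact, and $f$ is Borel and locally bounded. The functions $b$ and $k$ are bounded and continuous on $R^r\times\mathscr U$, with values in $R^r$ and $R^n$.

**(C3)** There are a constant $c$ and nonnegative continuous functions $V\in C^2$ and $q$, both tending to infinity with $|x|$, such that $\mathscr L^\alpha V\le c-q$ for all $\alpha\in\mathscr U$. Here $\mathscr L^\alpha=\sum a_{ij}\partial_i\partial_j+(f+b(\cdot,\alpha))\cdot\nabla$.

Condition (C3) follows from (A4)–(A5) of [1].

A *relaxed control* is a Borel map $v$ from $R^r$ to the probability measures on $\mathscr U$. It is *ordinary* if $v(x)$ is a point mass for almost all $x$. We write $b^v$, $k^v$, $\mathscr L^v$ for the averages over $v(x)$, and $\mu_v=\rho_v\,dx$ for the invariant measure. The vector of average costs is $\theta(v)=\int k^v\,d\mu_v$. Set

$$B(x)=b(x,\mathscr U),\qquad K(x)=\operatorname{co}B(x).$$

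The boundary $\partial K(x)$ and the interior of $K(x)$ are taken in $R^r$.

To see what to expect, note that $\mu_w=\mu_v$ exactly when $\rho_v(b^w-b^v)$ is divergence free. On the line this forces $b^w=b^v$. In higher dimensions there are many localized divergence free oscillations, and we may use them to push the drift toward $B(x)$. They need room, however, and a measurable drift can touch $\partial K(x)$ on a dense open set.

The results are as follows, for $r\ge2$.

- Suppose that $f$ is continuous, $\sigma\in C^1$, and $\partial K(x)\subset B(x)$ for all $x$, as for a control of fixed speed and free direction. Then every $C^1$ density $\rho_v$ belongs to an ordinary control. Neither continuity nor room is required of $v$.
- If $f$ and $\sigma$ are smooth and $b$ does not depend on $x$, the condition $\partial K\subset B$ is also necessary for this. Even for a sphere, $C^1$ cannot be weakened to locally Lipschitz.
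- For continuous $v$, no condition on $\partial K(x)$ is needed if $v$ randomizes over an analytic field of directions of rank at least two. The costs are then preserved as well. Three actions can suffice in every dimension $r\ge2$.

For a single cost, convexity can be dispensed with by using the extreme points of the set of occupation measures [2], [3]. Markov mimicking theorems such as [4] preserve the law of the state, but give relaxed controls. Purification theorems for atomless decision processes [5], [6] give ordinary controls, but preserve only finitely many integrals. Here the control is ordinary and stationary, and the whole measure is preserved.

Section 3 uses the Baire category form of convex integration; see [7], and [8], [9], [10] for divergence free fields. The closest result is Theorem 1 of Crippa, Gusev, Spirito and Wiedemann [9]. It requires a subsolution that is continuous and interior on an open set and satisfies the constraint elsewhere. After reformulation it gives the full rank case of Theorem 3.1, without the costs. The additions here are the costs, the lower rank and possibly non-integrable fields of directions, and, in Section 4, the removal of those requirements on the subsolution.

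For that removal we borrow the idea of an Aubry set from Fathi and Siconolfi [11], max-flow min-cut duality from Strang [12], and De Giorgi's density argument. Lemma 4.1 is related to the theorem of Chambolle, Goldman and Novaga [13, Theorem 3.7] on Lebesgue points of calibrations.

Section 2 collects facts on invariant measures. Sections 3 and 4 construct the ordinary controls, and Section 5 gives the converse.

## 2. The Invariant Measure

Let $S_t$ be the open ball of radius $t$ about the origin. Divergences are taken in the sense of distributions. We use three known facts, valid for each relaxed control $v$; see [1], [3] and [14, Chapters 1, 2, 4].

**(F1)** The martingale problem for (1.1) has a unique non-exploding solution and a unique invariant probability $\mu_v$. Also $\int q\,d\mu_v\le c$.

**(F2)** $\mu_v$ is the only probability measure with $\int\mathscr L^v\varphi\,d\mu=0$ for all $\varphi\in C_c^\infty$.

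**(F3)** The density $\rho_v$ is continuous and strictly positive. For finite $p$ and $N$, its $W^{1,p}(S_N)$ norm is bounded uniformly in $v$.

By Filippov's lemma [15], every measurable selection of $B(\cdot)$ equals $b^u$ a.e. for an ordinary $u$. Applying the lemma to mixtures of $r+1$ actions, every measurable selection of $K(\cdot)$ equals $b^v$ a.e. for a relaxed $v$.

**Lemma 2.1.** *(i) $\mu_w=\mu_v$ if and only if $\rho_v(b^w-b^v)$ is divergence free.*

*(ii) If $b^{v_i}\to b^v$ weak star in $L^\infty$, then $\rho_{v_i}\to\rho_v$ locally uniformly.*

**Proof.** Part (i) is immediate from (F2). For (ii), which is a version of [1, Theorem 4.3], use (F3) to extract a locally uniformly convergent subsequence from any subsequence. Its limit is a probability density by (F1). We may pass to the limit in the equation of (F2), so the limit is $\rho_v$. Q.E.D.

**Lemma 2.2.** *Let $J$ be locally bounded and divergence free. Fix $j$, and write $x=(t,y)$ with $t=x_j$. For $\varphi\in C_c^\infty(R^{r-1})$, the function $g(t)=\int J_j(t,y)\varphi(y)\,dy$ has a locally Lipschitz version, and*

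$$g'(t)=\int\sum_{i\ne j}J_i(t,y)\,\partial_i\varphi(y)\,dy.\tag{2.1}$$

*If $J$ is integrable, then $\int J_j(t,y)\,dy=0$ for almost all $t$.*

**Proof.** Testing with $\zeta(t)\varphi(y)$ gives (2.1). If $J$ is integrable, use $\varphi(y/N)$ with $\varphi(0)=1$ and let $N\to\infty$. Then $\int J_j\,dy$ is constant in $t$ and integrable, hence zero. Q.E.D.

**Remark.** If $\mu_w=\mu_v$ and $b^w-b^v$ is everywhere parallel to one fixed vector, then $b^w=b^v$ a.e. Indeed, take that vector as the $j$th axis. Each $g$ is then constant and integrable.

Call $\mu_v$ *regular* if there is a continuous vector field $h$ such that $\rho_vb^v-h$ is divergence free. By Lemma 2.1 this is a property of the measure, not of the control. It holds in two useful cases:

- $b^v$ is continuous. Take $h=\rho_vb^v$.
- $\rho_v$ and $\sigma$ are $C^1$ and $f$ is continuous. Take $h_i=\sum_j\partial_j(a_{ij}\rho_v)-f_i\rho_v$.

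## 3. Continuous Relaxed Controls

Let $\Sigma_v(x)$ be the covariance matrix of $b(x,\alpha)$ under $v(x)$. Its range $D_v(x)$ is spanned by the differences $b(x,\alpha)-b(x,\alpha')$, for $\alpha,\alpha'$ in the support of $v(x)$.

Say that $v$ is *spread* on an open set $\Omega$ if it is weakly continuous on $\Omega$, and almost every point of $\Omega$ has a neighborhood on which $D_v(x)$ has a basis of $m\ge2$ real analytic vector fields. The second requirement is automatic if $r\ge2$ and $\Sigma_v$ is invertible.

We first construct oscillations tangent to a given field of directions.

**Lemma 3.1.** *Let $X_1,\dots,X_m$, $m\ge2$, be real analytic and pointwise independent on an open ball $Q$, with span $D(x)$. For almost every $x_0\in Q$ and every $A_0\in D(x_0)$, there are a neighborhood $N$ of $x_0$, a vector $\xi\ne0$, and a smooth field $A(x)\in D(x)$ on $N$ with $A(x_0)=A_0$, having the following property.*

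*For each $\chi\in C_c^\infty(N)$ there are smooth divergence free fields $J_\lambda(x)\in D(x)$, supported in $\operatorname{supp}\chi$, such that*

$$J_\lambda=\chi\cos(\lambda\,\xi\cdot x)\,A+O(1/\lambda)\quad\text{uniformly, as }\lambda\to\infty.$$

**Proof.** Fix $Y=X_i$ and $Z=X_j$, with $i\ne j$. Define $Y_0=Y$ and $Y_{l+1}=[Z,Y_l]$. Let $p\ge1$ be the first index for which $Z,Y_0,\dots,Y_p$ are dependent at every point of $Q$. By analyticity, $Z,Y_0,\dots,Y_{p-1}$ are independent off a relatively closed null set. There

$$Y_p=\sum_{l<p}c_lY_l+c_*Z\tag{3.1}$$

with smooth coefficients. Take $x_0$ outside the null sets of all the pairs $(i,j)$.

Define $T_Xg=\operatorname{div}(gX)$. Then $T_{[Z,X]}=T_ZT_X-T_XT_Z$. By induction,

$$T_{Y_l}=T_Y(-T_Z)^l+T_ZR_l,$$

where $R_0=0$ and $R_{l+1}=T_{Y_l}-R_lT_Z$. The differential operator $R_l$ has order at most $l$. Substituting in (3.1) gives

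$$\operatorname{div}\big((Pg)Y+(Rg)Z\big)=0\quad\text{for all smooth }g,\tag{3.2}$$

where

$$Pg=(-T_Z)^pg-\sum_{l<p}(-T_Z)^l(c_lg),\qquad Rg=R_pg-\sum_{l<p}R_l(c_lg)-c_*g.$$

The symbol of order $p$ of $P$ is $(-\xi\cdot Z)^p$. By (3.2), that of $R$ is $-(\xi\cdot Y)/(\xi\cdot Z)$ times this, wherever $\xi\cdot Z\neq0$. On such a neighborhood, use $g=\chi e^{\mathrm i\lambda\xi\cdot x}(-\mathrm i\lambda\,\xi\cdot Z)^{-p}$ in (3.2) and take real parts. We obtain fields of the required kind with amplitude

$$A_{ij}=X_i-\frac{\xi\cdot X_i}{\xi\cdot X_j}\,X_j .$$

Now write $A_0=\sum s_iX_i(x_0)$. Since $m\ge2$, there are $\xi\perp A_0$ and an index $j$ with $\xi\cdot X_j(x_0)\ne0$. The field $A=\sum_{i\ne j}s_iA_{ij}$ equals $A_0$ at $x_0$. Take the same linear combination of the fields just constructed. Q.E.D.

**Theorem 3.1.** *Assume (C1)–(C3), and let $v$ be spread on $\Omega$. There is a relaxed control $w$, equal to $v$ off $\Omega$ and a point mass at almost every point of $\Omega$, such that*

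$$\mu_w=\mu_v,\qquad\theta(w)=\theta(v).$$

*In particular, if $v$ is spread on $R^r$, then $w$ is ordinary.*

**Proof.** Write $\rho=\rho_v$ and $D=D_v$. By Vitali's theorem, we can fill $\Omega$, up to a null set, with disjoint open balls $Q$ on each of which $D$ has an analytic basis. It suffices to find on each $Q$ a control $w$ which is almost everywhere a point mass and satisfies

$$\operatorname{div}\big(1_Q\,\rho\,(b^w-b^v)\big)=0\ \text{ on }R^r,\qquad\int_Q\rho\,(k^w-k^v)\,dx=0.\tag{3.3}$$

We may then sum over the balls and use Lemma 2.1.

Let $\mathscr X_0$ be the set of weakly continuous controls $w$ on $Q$ which satisfy (3.3) and have $\operatorname{supp}w(x)=\operatorname{supp}v(x)$ for all $x\in Q$. It contains $v$. Identify $w$ with the measure $w(x,d\alpha)\,dx$ on $\bar Q\times\mathscr U$, and let $\mathscr X$ be the weak closure of $\mathscr X_0$. This is a compact metrizable space of relaxed controls, all satisfying (3.3).

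Let $\bar\alpha_w(x)$ be the mean of $w(x)$, and define

$$s_w(x)=\int|\alpha|^2\,w(x,d\alpha)-|\bar\alpha_w(x)|^2,\qquad I(w)=\int_Qs_w\,dx.$$

The functional $I$ is upper semicontinuous on $\mathscr X$. We claim that there is a $c_0>0$ such that each $w\in\mathscr X_0$ is a limit of controls $w_\lambda\in\mathscr X_0$ with

$$\limsup_{\lambda\to\infty}I(w_\lambda)\le I(w)-c_0I(w)^2.\tag{3.4}$$

Grant this for the moment. For a nonempty open $\mathscr O\subset\mathscr X$, the infimum $\iota$ of $I$ on $\mathscr O\cap\mathscr X_0$ satisfies $\iota\le\iota-c_0\iota^2$, so $\iota=0$. The sets $\{I<1/j\}$ are therefore open and dense. Baire's theorem gives a $w$ with $I(w)=0$, as required.

To prove (3.4), fix $w\in\mathscr X_0$. The matrix $\Sigma_w(x)$ has range $D(x)$, so its pseudo-inverse $\Sigma_w^+$ is continuous on $Q$. Define

$$\Lambda(x,\alpha)y=\rho(x)^{-1}\big(b(x,\alpha)-b^w(x)\big)\cdot\Sigma_w^+(x)\,y.$$

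For $y\in D(x)$, with integrals taken over $w(x,d\alpha)$,

$$\int\Lambda y\,dw=0,\qquad\rho\int b\,(\Lambda y)\,dw=y.\tag{3.5}$$

Let $x_0$ be a point at which Lemma 3.1 applies. Let $\Delta$ be the diameter of $\mathscr U$, and let $e$ be a unit eigenvector for the largest eigenvalue of the covariance matrix of $\alpha$ under $w(x_0)$. Set

$$\gamma_0(x,\alpha)=\frac{e\cdot(\alpha-\bar\alpha_w(x))}{4\Delta},\qquad A^0(x)=\rho\int b\,\gamma_0\,dw\in D(x).$$

Apply Lemma 3.1 with $A_0=A^0(x_0)$, and define $\gamma=\gamma_0+\Lambda(A-A^0)$. This function is continuous, agrees with $\gamma_0$ at $x_0$, and satisfies $\int\gamma\,dw=0$ and $\rho\int b\gamma\,dw=A$. Since $s_w(x_0)>0$, on every small enough ball $N$ about $x_0$ we have

$$|\gamma|\le\frac12,\qquad\Big|\int\alpha\,\gamma\,dw\Big|\ge\frac{s_w(x)}{8d\Delta}.\tag{3.6}$$

For $\chi\in C_c^\infty(N)$ with $0\le\chi\le1$, define

$$\gamma_\lambda=\chi\cos(\lambda\xi\cdot x)\,\gamma+\Lambda\big(J_\lambda-\chi\cos(\lambda\xi\cdot x)A\big).$$

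By (3.5),

$$\int\gamma_\lambda\,dw=0,\qquad\rho\int b\,\gamma_\lambda\,dw=J_\lambda,\qquad\gamma_\lambda=\chi\cos(\lambda\xi\cdot x)\,\gamma+O(1/\lambda).\tag{3.7}$$

Put $E=\int_Qs_w^2\,dx$. By Vitali's theorem, choose finitely many disjoint balls $N_l$ of this kind, and cutoffs $\chi_l$, such that

$$\int_{N_l}s_w^2\,dx\le\frac E{4n},\qquad\sum_l\int\chi_l^2s_w^2\,dx\ge\frac{3E}4.$$

Define $w_\lambda=(1+\sum_lt_l\gamma_{l,\lambda})\,w$, with $|t_l|\le1$. For large $\lambda$ the factor is positive, and the first equation of (3.3) holds by (3.7).

The second equation of (3.3) imposes $n$ homogeneous linear equations on $(t_l)$. Choose an extreme point of the set of their solutions in the cube. Then $|t_l|=1$ for all but at most $n$ indices.

Now $w_\lambda\in\mathscr X_0$, and $w_\lambda\to w$ by the Riemann–Lebesgue lemma. Using (3.6) and (3.7),

$$I(w)-I(w_\lambda)=\int_Q|\bar\alpha_{w_\lambda}-\bar\alpha_w|^2dx+o(1)\ \ge\ \frac12\cdot\frac1{(8d\Delta)^2}\cdot\frac E2+o(1).$$

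Since $E\ge I(w)^2/|Q|$, this proves (3.4). Q.E.D.

**Corollary.** *Let $\mathscr U=\{1,2,3\}$. Suppose that the fields $b(\cdot,i)$ are real analytic, and affinely independent at one point. For every relaxed control with continuous strictly positive weights, there is an ordinary control with the same invariant measure and the same costs.*

**Proof.** The fields $b(\cdot,1)-b(\cdot,3)$ and $b(\cdot,2)-b(\cdot,3)$ are a basis of $D_v$ off a closed null set. Q.E.D.

**Remark on the Corollary.** Take three non-collinear constant vectors with sum zero. Then $R^r$ can be split into three Borel sets so that adding the $i$th vector to the drift on the $i$th set leaves the uncontrolled invariant measure unchanged. With two opposite nonzero vectors this is impossible, by the Remark of Section 2.

## 4. Regular Invariant Measures

In this section $r\ge2$, and $\mu=\mu_v=\rho\,dx$ is regular, with continuous field $h$. The control $v$ is only measurable. Define the convex sets

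$$\mathscr F=\{w:\mu_w=\mu\},\qquad\Theta=\{\theta(w):w\in\mathscr F\}.$$

The compact convex set $C(x)=\rho(x)K(x)-h(x)$ depends continuously on $x$. A *flux* is a divergence free field $J$ with $J(x)\in C(x)$ a.e. By Lemma 2.1, the fluxes are exactly the fields $\rho b^w-h$ with $w\in\mathscr F$.

A flux is *strict* on a set if, for some $\delta>0$, we have $J(x)+S_\delta\subset C(x)$ a.e. on that set. The next lemma turns room at one Lebesgue point into room on a whole neighborhood.

**Lemma 4.1.** *Let $x_0$ be a Lebesgue point of a flux $J$, with $J(x_0)\in\operatorname{int}C(x_0)$. Then some flux is strict on a neighborhood of $x_0$.*

**Proof.** Subtract a constant from $J$ and $C$, so that $J(x_0)=0$. There are $0<\delta<M$ such that $S_{2\delta}\subset C(x)\subset S_M$ near $x_0$. Let $\eta>0$ be small, depending only on $r$, $\delta$ and $M$. After translating and dilating $x$, we may suppose that the inclusions hold on $S_2$ and that $\int_{S_2}|J|\,dx\le\eta$.

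Let $H(x,p)=\max_{y\in C(x)}y\cdot p$. We first show that, for all $\varphi\in C^\infty(R^r)$,

$$\int_{S_1}\big[H(x,\nabla\varphi)-J\cdot\nabla\varphi\big]\,dx\ \ge\ \delta\int_{S_{1/2}}|\nabla\varphi|\,dx.\tag{4.1}$$

The mollifications $J_\varepsilon$ are smooth and divergence free. On $S_1$ they satisfy

$$|J_\varepsilon|\le M,\qquad\int_{S_1}|J_\varepsilon|\,dx\le\eta,\qquad J_\varepsilon(x)\cdot p\le H(x,p)+\omega_\varepsilon|p|,$$

where $0\le\omega_\varepsilon\to0$. Let $s$ be a regular value of $\varphi$. Let $\Gamma=\{\varphi=s\}$ and $\nu=\nabla\varphi/|\nabla\varphi|$, and let $P(t)$ be the area of $\Gamma\cap S_t$. By Sard's theorem and the coarea formula, (4.1) will follow on letting $\varepsilon\to0$, once we show that

$$\int_{\Gamma\cap S_1}\big[H(x,\nu)+\omega_\varepsilon-J_\varepsilon\cdot\nu\big]\ \ge\ \delta P(1/2).\tag{4.2}$$

The integrand is nonnegative, so we may assume $P(1/2)>0$. Let $\Phi(t)=\int_{\Gamma\cap S_t}J_\varepsilon\cdot\nu$. For $t<1$, the left side of (4.2) is at least $2\delta P(t)-|\Phi(t)|$. Thus (4.2) holds if $|\Phi(t)|\le\delta P(t)$ for some $t\in(1/2,1)$.

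Suppose that there is no such $t$. Let $F$ be either $\{\varphi<s\}$ or $\{\varphi>s\}$. The divergence theorem in $F\cap S_t$ gives

$$\delta P(t)<|\Phi(t)|\le\int_{F\cap\partial S_t}|J_\varepsilon|\qquad\text{for almost all }t\in(1/2,1).\tag{4.3}$$

Integrating over $(3/4,1)$ yields $P(3/4)\le4\eta/\delta$. The relative isoperimetric inequality in balls states that

$$\min\big(|F\cap S_t|,\ |S_t\setminus F|\big)^{1-1/r}\le c_rP(t).$$

Hence, for one of the two choices of $F$, the function $m(t)=|F\cap S_t|$ satisfies

$$m(3/4)^{1-1/r}\le4c_r\eta/\delta.\tag{4.4}$$

For small $\eta$ this gives $m(3/4)\le|S_{1/2}|/2$, so the minimum above is $m(t)$ for $1/2<t<3/4$. By (4.3),

$$\delta\,m(t)^{1-1/r}\le c_rM\,m'(t)\quad\text{a.e. on }(1/2,3/4).$$

Also $m(1/2)>0$, because $\Gamma$ meets $S_{1/2}$. Integration gives $m(3/4)^{1/r}\ge\delta/(4rc_rM)$. For small $\eta$ this contradicts (4.4), and (4.1) is proved.

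Next define $C_1(x)=(1-\delta/M)C(x)$ on $S_{1/2}$, and $C_1(x)=C(x)$ on the rest of $S_1$. Let $H_1$ be the support function of $C_1$. Since $H(x,p)\le M|p|$, inequality (4.1) gives

$$\int_{S_1}J\cdot p\,dx\le\int_{S_1}H_1(x,p(x))\,dx\tag{4.5}$$

for every smooth gradient $p$. By continuity, (4.5) holds on the closure $\mathscr G$ of these gradients in $L^2(S_1)$.

The measurable selections of $C_1$ form a weakly compact convex set. So do their orthogonal projections onto $\mathscr G$. By (4.5) and the separation theorem, the projection of $J$ belongs to this second set. Hence there is a selection $J_1$ of $C_1$ with

$$\int_{S_1}(J_1-J)\cdot\nabla\varphi\,dx=0\quad\text{for all smooth }\varphi.$$

Extend $J_1$ by $J$ outside $S_1$. The result is a flux. It is strict on $S_{1/2}$, since $C_1(x)+(\delta/M)S_{2\delta}\subset C(x)$ there. Q.E.D.

**Lemma 4.2.** *Let $w\in\mathscr F$ have a flux $J$ which is strict on an open ball $Q$, and let $\tau>0$. There is a $w'\in\mathscr F$, equal to $w$ off $Q$, such that $w'$ is weakly continuous on $Q$, has support $\mathscr U$ at each point of $Q$, and satisfies $|\theta(w')-\theta(w)|\le\tau$.*

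**Proof.** We use de Rham's smoothing by diffeomorphisms. Let $Q$ have center $x_0$ and radius $R$. Define

$$\zeta(x)=\varepsilon\,(R^2-|x-x_0|^2)_+^2,\qquad\Psi_y(x)=x+\zeta(x)y,\quad|y|\le1.$$

For small $\varepsilon$, each $\Psi_y$ is a $C^1$ diffeomorphism which is the identity off $Q$. The field

$$J_y=(\det D\Psi_y)\,(D\Psi_y)^{-1}\,J\circ\Psi_y$$

is divergence free, because $\int J_y\cdot\nabla\varphi\,dx=\int J\cdot\nabla(\varphi\circ\Psi_y^{-1})\,dx$.

Let $\bar J$ and $\bar w$ be the averages of $J_y$ and $w\circ\Psi_y$ against a smooth probability density in $y$, compactly supported in $S_1$. The substitution $z=x+\zeta(x)y$ shows that $\bar J$ is continuous and $\bar w$ is weakly continuous on $Q$. Put $\beta=(\bar J+h)/\rho$.

We have $D\Psi_y=I+O(\varepsilon)$, and $\rho,h,b,k$ are uniformly continuous for $x\in\bar Q$. Therefore, as $\varepsilon\to0$,

$$\sup_Q|\beta-b^{\bar w}|\to0,\qquad\int_Q\rho\,(k^{\bar w}-k^w)\,dx\to0.$$

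For the same reasons, strictness gives a $\delta'>0$ such that $\beta(x)+S_{\delta'}\subset K(x)$ on $Q$ for all small $\varepsilon$. Fix $t\in(0,1)$. For small $\varepsilon$, the continuous field

$$\beta'=\beta+\frac{1-t}t\,(\beta-b^{\bar w})$$

takes values in $\operatorname{int}K(x)$ on $Q$.

Let $\pi$ be a probability measure with support $\mathscr U$. The function

$$p\mapsto\log\int e^{p\cdot(b(x,\alpha)-\beta'(x))}\,\pi(d\alpha)$$

is coercive and has a positive definite Hessian. Its minimizer $p(x)$ is continuous, by the implicit function theorem. The probability $g(x,d\alpha)$ proportional to $e^{p(x)\cdot b(x,\alpha)}\pi(d\alpha)$ thus has $b^g=\beta'$.

On $Q$, set $w'=(1-t)\bar w+tg$. Its flux is $\bar J$. The bound on the cost holds if we take $t$, and then $\varepsilon$, small enough. Q.E.D.

**Theorem 4.1.** *Assume (C1)–(C3) and $r\ge2$. Let $v$ be a relaxed control whose invariant measure is regular.*

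*(a) Suppose that, for almost every $x$, either $b^v(x)\in\operatorname{int}K(x)$ or $\partial K(x)\subset B(x)$. Then $\mu_u=\mu_v$ for some ordinary control $u$.*

*(b) Suppose that, for almost every $x$, either $b^v(x)\in\operatorname{int}K(x)$ or every point of $\partial K(x)$ is an extreme point of $K(x)$. Then $u$ can be chosen so that, in addition, $\theta(u)$ is any given point of the relative interior of $\Theta$.*

**Proof.** Let $G$ be the open set of points near which some flux is strict. By Lemma 4.1,

$$b^w(x)\in\partial K(x)\quad\text{for almost all }x\notin G,\ \text{ for each }w\in\mathscr F.\tag{4.6}$$

Cover $G$ by countably many open sets, on the $i$th of which the flux of some $w_i\in\mathscr F$ is strict. The flux of $w_*=\sum2^{-i}w_i$ is then strict near every point of $G$. (If $G$ is empty, take $w_*=v$.) Fill $G$, up to a null set, with disjoint open balls on each of which this flux is strict. Let $\Omega$ be their union.

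Let $\mathscr F_0$ be the convex set of those $w\in\mathscr F$ which are weakly continuous on $\Omega$ and have support $\mathscr U$ there. For $w\in\mathscr F$ and $t\in(0,1)$, the flux of $(1-t)w+tw_*$ is strict on each ball. Apply Lemma 4.2 on all the balls, with tolerances having a small sum. This shows that $\theta(\mathscr F_0)$ is dense in $\Theta$. Being convex, it contains the relative interior of $\Theta$.

Take $w\in\mathscr F_0$; in case (b), take it with the given cost. On $\Omega$ the set $K(x)$ has interior points, so $\Sigma_w$ is invertible and $w$ is spread. By Theorem 3.1 we may make $w$ a point mass a.e. on $\Omega$, without changing $\mu_w$ or $\theta(w)$.

It remains to treat $\Omega^c$. By (4.6) applied to $v$, the second alternative of the hypothesis holds a.e. on $\Omega^c$.

In case (a), (4.6) gives $b^w(x)\in B(x)$ a.e. on $\Omega^c$. Filippov's lemma supplies an ordinary control with the same drift.

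In case (b), $b^w(x)$ is an extreme point of $K(x)$ for almost all $x\in\Omega^c$. So $w(x)$ is carried by

$$\mathscr U(x)=\{\alpha:\ b(x,\alpha)=b^w(x)\}.$$

For an atomless measure, a bounded measurable set valued function and its convex hull have the same integral [16]. Apply this to $k(x,\mathscr U(x))$, and then use Filippov's lemma. We get $u(x)\in\mathscr U(x)$ with $\int_{\Omega^c}k^u\,d\mu=\int_{\Omega^c}k^w\,d\mu$. The drift is again unchanged. Q.E.D.

**Remark.** In case (b), with a scalar cost, the infimum of $\theta$ subject to $\mu_u=\mu$ is the same for ordinary and for relaxed controls. It need not be attained by an ordinary control. Let $\mathscr U$ be the unit circle in $R^2$, $b=\alpha$, $k=\alpha_2^2$, and $v=\frac12(\delta_{e_1}+\delta_{-e_1})$. An ordinary control of zero cost takes only the values $\pm e_1$. By the Remark of Section 2, its invariant measure is not $\mu_v$.

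**Corollary.** *Let $r\ge2$, let $f$ be continuous and $\sigma\in C^1$, and suppose that $\partial K(x)\subset B(x)$ for almost all $x$. A $C^1$ probability density $\rho$ is the invariant density of an ordinary control if and only if*

$$\int\max_{\alpha\in\mathscr U}\mathscr L^\alpha\varphi(x)\ \rho(x)\,dx\ge0\qquad\text{for all }\varphi\in C_c^\infty.\tag{4.7}$$

**Proof.** Necessity follows from (F2). Conversely, the drifts $b^v$ form a weakly compact convex set in $L^2(\rho\,dx)$. Given $\varphi_1,\dots,\varphi_N$, the vectors $(\int\mathscr L^v\varphi_i\,\rho\,dx)_{i\le N}$ therefore form a compact convex set. This set contains $0$, since otherwise a linear combination of the $\varphi_i$ would violate (4.7). By compactness, one $v$ serves for all $\varphi$. Then $\rho=\rho_v$ by (F2), and Theorem 4.1(a) applies. Q.E.D.

## 5. The Necessary and Sufficient Condition

Let $\mathscr C\subset[0,1]$ be a Cantor set of positive Lebesgue measure. We first show that regularity cannot be dropped from Theorem 4.1.

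**Example.** Let $r\ge2$, $a=I$, $f(x)=-x$ and $b(x,\alpha)=\alpha$, with $\mathscr U$ the unit sphere. Let $\psi(x)$ be the distance from $x$ to $\mathscr C^r$. Then

$$\rho(x)=\text{const}\cdot\exp\big(\psi(x)-|x|^2/2\big)$$

is locally Lipschitz. It is the invariant density of a relaxed control with $b^v=\nabla\psi$. Note that $|\nabla\psi|=1$ a.e. off $\mathscr C^r$, and $\nabla\psi=0$ a.e. on it.

Suppose that $\rho_w=\rho$, and let $J=\rho(b^w-\nabla\psi)$. Testing with cutoffs of $\psi$ gives $\int J\cdot\nabla\psi\,dx=0$. The integrand is nonpositive, and off $\mathscr C^r$ it vanishes only where $b^w=\nabla\psi$. So $J=0$ a.e. off $\mathscr C^r$.

Each function $g$ of Lemma 2.2 then vanishes on the dense complement of $\mathscr C$, hence everywhere. Thus $J=0$, and $b^w=0$ on a set of positive measure. No ordinary control has the density $\rho$.

The next theorem shows that the condition on the velocity set is exact.

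**Theorem 5.1.** *Assume (C1)–(C3) and $r\ge2$. Let $f$ and $\sigma$ be $C^\infty$, and let $b$ be independent of $x$. The following are equivalent.*

*(i) Every $C^1$ invariant density of a relaxed control is the invariant density of an ordinary control.*

*(ii) $\partial K\subset B$.*

**Proof.** Theorem 4.1(a) shows that (ii) implies (i). Conversely, let $\beta\in\partial K\setminus B$. We construct a drift $z$ which has a $C^1$ invariant density, such that every drift with that density equals $\beta$ on a set of positive measure.

*The drift.* Let $F$ be the face of $K$ which has $\beta$ in its relative interior, and let $m=\dim F$. Extreme points of $K$ lie in $B$, so $m\ge1$. Since $\beta\in\partial K$, we have $m<r$. Rotate the coordinates so that $F-\beta$ spans the first $m$ axes. Define

$$F_j=\{y\in F:\ y_i=\beta_i\text{ for }i<j\},\qquad E_j=\{x:\ x_i\in\mathscr C\text{ for }i<j\}.$$

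For $j\le m$, let $\beta+\gamma^j$ maximize the $j$th coordinate on $F_j$. Choose $\kappa>0$ so that $\beta-\kappa\gamma^j\in F_j$ for all $j\le m$. Let $\omega$ be a periodic step function with mean zero and values $1$ and $-\kappa$.

Let $I_1,I_2,\dots$ be the closed middle thirds of the bounded gaps of $\mathscr C$. Let $\chi_l$ be smooth and compactly supported in the $l$th gap, with $0\le\chi_l\le1$ and $\chi_l=1$ on $I_l$. With frequencies $\lambda_{jl}$ still to be chosen, set

$$z(x)=\beta+\sum_{j=1}^m\sum_{l\ge1}1_{E_j}(x)\,\chi_l(x_j)\,\omega(\lambda_{jl}x_r)\,\gamma^j.\tag{5.1}$$

At most one term of the sum is nonzero at any point. Thus $z\in F_j$ on $E_j$ for $j\le m$, and $z=\beta$ on $E_{m+1}$.

*The density.* Only the components $j,\dots,m$ of $\gamma^j$ can be nonzero. The divergence of the $(j,l)$ term in (5.1) is therefore

$$1_{E_j}\,\chi_l'(x_j)\,\omega(\lambda_{jl}x_r)\,\gamma^j_j,$$

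which is bounded uniformly in the frequency.

Arrange the terms in a sequence. Let $z^N$ be the partial sums, starting from $z^0=\beta$, and let $\rho^N$ be their invariant densities. Fix the first $N-1$ frequencies, and let the $N$th tend to infinity. Then $z^N\to z^{N-1}$ weak star, so $\rho^N\to\rho^{N-1}$ locally uniformly by Lemma 2.1.

Moreover, with $y_i=f_i+z^N_i-\sum_j\partial_ja_{ij}$,

$$\operatorname{div}(a\nabla\rho^N)=y\cdot\nabla\rho^N+\rho^N\operatorname{div}y.$$

By (F3), the right side stays bounded in $L^p_{\rm loc}$ for each finite $p$. Interior elliptic estimates [17, Chapters 8, 9] then bound $\rho^N$ in $W^{2,p}_{\rm loc}$. Taking $p>r$, we see that the convergence holds in $C^1_{\rm loc}$.

We may therefore choose the $N$th frequency larger than $N$, and so large that

$$\|\rho^N-\rho^{N-1}\|_{C^1(S_N)}\le2^{-N}.$$

The limit $\rho$ of the $\rho^N$ is $C^1$. By Lemma 2.1 it is the invariant density for $z$.

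*Other drifts with this density.* Suppose that $\rho_w=\rho$. The field $J=\rho(b^w-z)$ is integrable and divergence free, so $\int J\,dx=0$ by Lemma 2.2. Hence

$$\int b^w\rho\,dx=\int z\rho\,dx\in F.$$

Since $F$ is a face of $K$, it follows that $b^w\in F$ a.e. In particular $J_i=0$ for $i>m$.

We prove by induction on $j\le m+1$ that $J^j=1_{E_j}J$ is divergence free and that its first $j-1$ components vanish. This is true for $j=1$. Assume it for some $j\le m$. Then $b^w\in F_j$ a.e. on $E_j$.

Let $\eta_l$ be the indicator of $\{x:\omega(\lambda_{jl}x_r)=1\}$. Since $J_r=0$, the field $\eta_lJ^j$ is divergence free. On $\{x_j\in I_l\}$ its $j$th component is nonpositive, because $z=\beta+\gamma^j$ wherever $\eta_l1_{E_j}=1$ there. By the last assertion of Lemma 2.2, this component vanishes a.e. on $\{x_j\in I_l\}$.

Fix $\varphi$, and let $g_l$ and $g$ be the functions of Lemma 2.2 for $\eta_lJ^j$ and $J^j$. Then $g_l=0$ on $I_l$. By (2.1), the $g_l$ are locally equi-Lipschitz. Also $\eta_l\to\kappa/(1+\kappa)$ weak star as $l\to\infty$. Hence $g_l\to\kappa g/(1+\kappa)$ locally uniformly.

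Each point of $\mathscr C$ is the limit of a subsequence of the intervals $I_l$. So $g=0$ on $\mathscr C$, and consequently $g'=0$ a.e. on $\mathscr C$. As $\varphi$ is arbitrary, $J_j=0$ a.e. on $E_{j+1}$. Furthermore, for $\zeta\in C_c^\infty(R)$,

$$\int J^{j+1}\cdot\nabla(\zeta\varphi)\,dx=\int_{\mathscr C}(\zeta'g+\zeta g')\,dt=0.$$

Such products span a dense set of test functions, so $J^{j+1}$ is divergence free. This completes the induction.

Thus $J=0$ a.e. on $E_{m+1}$. So $b^w=\beta\notin B$ on a set of positive measure, and $w$ is not ordinary. Q.E.D.

**Remark.** Theorem 5.1 concerns the class of all $C^1$ densities. We do not know the exact condition on $B$ for the smaller class of $C^\infty$ densities.
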